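# THE PRICE OF A DISCRETE ENSEMBLE: RANDOM BITS VERSUS MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much randomness an $m\times n$ sensing matrix needs in order to solve every recovery problem of statistical dimension $D$, and we determine the trade-off to leading order. With $R$ random bits per column, the best ensemble has its threshold at $\frac{m}{n-m}=\frac{1}{1-2^{-2R}}\cdot\frac{D}{n-D}$ for convex cones, and at $m=D/(1-2^{-2R})$ for arbitrary cones. In particular, one bit per column costs a factor of at most $4/3$ over Gaussian measurements. The factor $1-2^{-2R}$ is the best squared similarity constant of a proportional mean decomposition with vector letters. When $m=o(n)$, we attain the optimum with an ensemble of polynomial description length and sampling time.

***Index Terms*—** compressed sensing, sample complexity, random bits, statistical dimension, restricted singular value

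## 1. INTRODUCTION

A standard way to reconstruct a structured signal $x_0\in\mathbb R^n$ from $m<n$ observations $Ax_0$ is to choose a convex penalty $f$ and solve

$$\min_x f(x)\quad\text{subject to}\quad Ax=Ax_0.\tag{1.1}$$

Recovery is exact when $\ker A$ meets the cone of descent directions only at the origin. For a nonzero closed cone $\mathcal C$, let $\bar{\mathcal C}$ be its intersection with the unit ball. Its restricted singular value and statistical dimension are

$$\sigma_{\mathcal C}(A)=\min_{v\in\mathcal C,\ \|v\|=1}\|Av\|,\qquad \delta(\mathcal C)=\mathbb E\Big(\sup_{v\in\bar{\mathcal C}}\langle g,v\rangle\Big)^2,$$

where $g$ is standard normal. A Gaussian matrix has $\sigma_{\mathcal C}>0$ with high probability once $m$ is slightly larger than $\delta(\mathcal C)$ [2, 3]. For convex cones this threshold is sharp [4].

Oymak and Hassibi [1] transferred this guarantee to discrete ensembles through their *proportional mean decomposition* (PMD). Their bound pays a multiplicative price in measurements, determined by a *similarity constant* between the entry distribution and the Gaussian. For Bernoulli matrices, which use $mn$ random bits, the price is about $7$. This raises a question: among all discrete ensembles of a given size, what is the smallest price, and is it still governed by a similarity constant?

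**Definition 1.1 (Randomness cost).** *A $b$-bit ensemble is a matrix $A$ drawn uniformly from a list of $2^b$ matrices in $\mathbb R^{m\times n}$. Fix $\eta\in(0,1)$. Let $b_{\rm all}(n,m,D)$ be the least $b$ for which some $b$-bit ensemble satisfies*

$$\mathbb P(\sigma_{\mathcal C}(A)=0)\le\eta\quad\text{for every nonzero closed cone with }\delta(\mathcal C)\le D.$$

*Define $b_{\rm cvx}(n,m,D)$ in the same way, using only convex cones.*

The cone may depend on the entire list; only the index is random. Every closed convex cone occurs in (1.1), as one sees by taking $f(x)=\operatorname{dist}(x-x_0,\mathcal C)$. Our main result evaluates both costs.

**Theorem 1.1.** *Suppose $D\to\infty$, $(m-D)/\sqrt m\to\infty$ and $\limsup m/n<1$. Then*

$$b_{\rm all}=(1+o(1))\,\frac n2\log_2\frac{1}{1-D/m}+O(\log n),$$

$$b_{\rm cvx}=(1+o(1))\,\frac n2\log_2\frac{1-D/n}{1-D/m}+O(\log n).$$

The second hypothesis only keeps $m$ outside the Gaussian transition window. To interpret the formulas, allow $R$ bits per column and put $c_R=\sqrt{1-2^{-2R}}$. The optimal thresholds are

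$$m=\frac{D}{c_R^2}\quad\text{(all cones)},\qquad \frac{m}{n-m}=\frac1{c_R^2}\cdot\frac{D}{n-D}\quad\text{(convex cones)}.\tag{1.2}$$

Thus $n$ bits suffice for a price of $4/3$, and $2n$ bits for a price of $16/15$. Section 3 gives non-asymptotic bounds, and Section 4 gives an efficiently sampled optimal ensemble for $m=o(n)$.

The closest earlier work is of three kinds. Oymak and Tropp [5] showed that Bernoulli matrices, with their $mn$ bits, have price $1+o(1)$ when $D$ is proportional to $n$. Building on [6], Oymak, Recht and Soltanolkotabi [7] and Mendelson [8] showed that $n$ random column signs on a suitable fixed matrix handle arbitrary sets, up to unspecified constants and logarithmic factors. Artstein-Avidan and Milman [9] reduced the randomness in several constructions of convex geometry, and Lovett and Sodin [10] reached $O(n)$ bits for sections of the $\ell_1$ ball. These works do not identify an optimal exchange rate between bits and measurements.

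**Notation:** $\mathcal B$ and $\mathcal S^{n-1}$ are the unit ball and sphere, and $\theta$ is uniform on the sphere. We write $h_T(x)=\sup_{v\in T}\langle x,v\rangle$ and $\omega(T)=\mathbb E h_T(g)$. Hence $\omega(\bar{\mathcal C})^2\le\delta(\mathcal C)=n\,\mathbb Eh_{\bar{\mathcal C}}(\theta)^2$.

We use standard facts from [11], including Gaussian concentration and the existence of $\xi$-nets of size at most $(3/\xi)^n$. Gordon's inequality [2] states that for a $k\times n$ standard Gaussian matrix $G$, compact $T\subset\mathcal S^{n-1}$ and $t\ge0$,

$$\mathbb P\Big(\min_{v\in T}\|Gv\|\le\sqrt k-1-\omega(T)-t\Big)\le e^{-t^2/2}.\tag{1.3}$$

## 2. DECOMPOSITIONS WITH VECTOR LETTERS

The definition in [1] extends directly from scalars to vectors.

**Definition 2.1.** *A PMD of a random vector $Y$ with respect to $X$, with similarity constant $c$, is a coupling in which $\mathbb E[Y\mid X]=cX$.*

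Write $X\preceq Y$ if $\mathbb EF(X)\le\mathbb EF(Y)$ for all convex $F$. By Jensen's inequality, a PMD gives $cX\preceq Y$. This order is transitive and is preserved by concatenating independent blocks. Also, $tX\preceq X$ when $X$ is centered and $0\le t\le1$.

For example, independent signs have $c^2=2/\pi$ against the Gaussian [1]. We will see that the best alphabets of the same size have $c^2\to3/4$.

### 2.1. A limit on similarity

The first lemma is a form of Shannon's rate-distortion converse [12].

**Lemma 2.1.** *Let $c^2=1-N^{-2/n}$. If $J$ takes at most $N$ values, then $\mathbb E\|\mathbb E[g\mid J]\|^2\le nc^2$. Consequently, for any unit vectors $z_1,\dots,z_N$,*

$$\mathbb E\big(\max_s\langle g,z_s\rangle\big)^2\le nc^2+1.$$

*Proof.* Put $X=\mathbb E[g\mid J]$. The Gaussian maximizes entropy at a given second moment, so

$$\ln N\ge I(g;J)\ge\frac n2\ln\frac{n}{\mathbb E\|g-X\|^2}.$$

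Since $\mathbb E\|g-X\|^2=n-\mathbb E\|X\|^2$, the first claim follows. Now let $J$ be the maximizing index. The maximum has mean $\mathbb E\langle X,z_J\rangle\in[0,c\sqrt n]$. It is $1$-Lipschitz in $g$, so its variance is at most $1$. $\square$

### 2.2. Two constructions that reach the limit

Let $\alpha_k(c)$ be the normalized measure of the cap $\{x\in\mathcal S^{k-1}:x_1\ge c\}$. A cap has at least the area of its base. The sphere has area at most $2k$ times the volume of the $(k-1)$-dimensional unit ball. Therefore

$$\alpha_k(c)\ge(1-c^2)^{k/2}/(2k),\qquad 0\le c<1.\tag{2.1}$$

The next lemma is the classical covering bound [13]. We use it as a PMD with the roles reversed: every direction, scaled by $c$, is a mean of letters.

**Lemma 2.2.** *If $0<c^2\le1-1/n$, there are $M\le n^{O(1)}(1-c^2)^{-n/2}$ unit vectors whose convex hull contains $c\mathcal B$.*

*Proof.* Put $\xi=(1-c)/n\ge1/(2n^2)$. Since $1-(c+\xi)^2\ge(1-1/n)(1-c^2)$, we have

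$$\alpha:=\alpha_n(c+\xi)\ge(1-c^2)^{n/2}/(4n).$$

Draw $M=\lfloor n\ln(3/\xi)/\alpha\rfloor+1$ independent uniform unit vectors. With positive probability, every point of a $\xi$-net has inner product at least $c+\xi$ with one of them. Their support function is then at least $c$ on the whole sphere. $\square$

Section 4 needs the original direction of the comparison, simultaneously for all inputs.

**Lemma 2.3.** *Fix $R>0$ and $0<c_1<c_R$. For all large $d$, there is a list of $2^{\lfloor Rd\rfloor}$ orthogonal $d\times d$ matrices such that a uniform member $O$ satisfies*

$$c_1O^Tx\preceq g\quad\text{for every }x\in\mathbb R^d\text{ with }\|x\|\le\sqrt d.$$

*Proof.* Choose $\kappa\in(0,1)$ and $c_2$ with $(1+\kappa)c_1<c_2<c_R$. Put $\alpha=\alpha_d(c_2)$ and $N=2^{\lfloor Rd\rfloor-1}$. By (2.1), $\alpha N$ grows exponentially in $d$. Draw $N$ independent Haar matrices. We claim that, with probability tending to one,

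$$\#\{s:\langle O_s^Tx,y\rangle\ge c_2\}\le(1+\kappa)\alpha N\quad\text{for all unit }x,y.\tag{2.2}$$

A coordinate of $\theta$ has density at most $d$. With $\xi=\kappa\alpha/(4d)$, this gives $\alpha_d(c_2-2\xi)\le(1+\kappa/2)\alpha$. For a fixed pair, Chernoff's inequality shows that the count at level $c_2-2\xi$ exceeds $(1+\kappa)\alpha N$ with probability $e^{-\Omega(\alpha N)}$. A $\xi$-net has $e^{O(d^2)}$ pairs, so a union bound proves (2.2).

Adjoin the negatives of these matrices, which preserves the bound on the fraction in (2.2). Fix a unit $x$ and put $X=O^Tx$. Given $X$, let $Y$ be uniform on the cap $\langle X,y\rangle\ge c_2$. Then $\mathbb E[Y\mid X]=c'X$ for a constant $c'\ge c_2$.

The law of $Y$ is symmetric and, by (2.2), has density at most $1+\kappa$ relative to the uniform law. So the uniform law is a mixture of the law of $Y$, with weight $1/(1+\kappa)$, and a centered law. For convex $F$,

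$$\mathbb EF(\theta)\ge\frac{\mathbb EF(Y)+\kappa F(0)}{1+\kappa}\ge\mathbb EF\Big(\frac{Y}{1+\kappa}\Big)\ge\mathbb EF\Big(\frac{c'X}{1+\kappa}\Big).$$

Finally, $(\mathbb E\|g\|)\theta\preceq g$ and $\mathbb E\|g\|\ge\sqrt d-1$. Thus $c_1\sqrt d\,X\preceq g$ for large $d$. Shorter inputs follow by scaling. $\square$

## 3. ON THE SAMPLE COMPLEXITY OF $b$-BIT ENSEMBLES

### 3.1. A finite family of test cones

The main step replaces all cones by a finite family, at a controlled cost in statistical dimension. For a cone with $\delta=\delta(\mathcal C)$, define

$$\Delta_c(\mathcal C)=\begin{cases}\dfrac{n\delta}{\delta+c^2(n-\delta)}&\text{if }\mathcal C\text{ is convex},\\[2mm] \delta/c^2&\text{otherwise.}\end{cases}$$

In both cases $\Delta_c(\mathcal C)\le\delta/c^2$. Our proof averages over rotations, a device familiar from polytope approximation in mean width; compare [14].

**Proposition 3.1.** *Let $1/n\le c^2\le1-1/n$. There is a family $\mathcal F$ of closed cones with*

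$$\ln|\mathcal F|\le n^{O(1)}(1-c^2)^{-n/2}$$

*such that every nonzero closed cone $\mathcal C$ lies in some $\mathcal C'\in\mathcal F$ with $\sqrt{\delta(\mathcal C')}\le\sqrt{\Delta_c(\mathcal C)}+1$.*

*Proof.* Take $z_1,\dots,z_M$ from Lemma 2.2 and put $\xi=c/(3\sqrt n)$. Let $\mathcal F$ consist of the cones generated by the nonempty sets

$$\{v\in\mathcal S^{n-1}:\langle y'_j,v\rangle\le a'_j\text{ for }j\le M\},$$

where the $y'_j$ lie in a fixed $\xi$-net of $\mathcal B$ and $a'_j\in\xi\mathbb Z\cap[0,2]$. This family has the required size.

Suppose $y_j\in\mathcal B$ and $a_j\in[0,1]$ satisfy $\langle y_j,v\rangle\le a_j$ on $\bar{\mathcal C}$. Round $y_j$ to the net and choose $a_j'\in[a_j+\xi,a_j+2\xi]$. This gives $\mathcal C'\in\mathcal F$ with $\mathcal C\subset\mathcal C'$ and

$$\bar{\mathcal C}'\subset\mathcal P:=\{v\in\mathcal B:\langle y_j,v\rangle\le a_j+3\xi\text{ for }j\le M\}.$$

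We will choose $y_j,a_j$ as functions of a Haar orthogonal matrix $U$ so that, for every fixed unit $x$,

$$\big(\mathbb E_U\,h_{\mathcal P}(Ux)^2\big)^{1/2}\le\sqrt{\Delta_c(\mathcal C)/n}+n^{-1/2}.\tag{3.1}$$

Squaring and averaging over $x$ then shows that some $U$ gives the desired cone. Fix $x$, and write $cx=\sum_j\lambda_jz_j$ as a convex combination.

*Arbitrary cones.* Take $y_j=Uz_j$ and $a_j=h_{\bar{\mathcal C}}(Uz_j)$. Then

$$0\le h_{\mathcal P}(Ux)\le c^{-1}\sum_j\lambda_ja_j+n^{-1/2}.$$

Each $a_j$ has second moment $\delta/n$, so Minkowski's inequality gives (3.1).

*Convex cones.* Let $\Pi$ be the projection onto the polar cone of $\mathcal C$. Take $y_j=\Pi(Uz_j)$ and $a_j=0$. Put $q=\delta/n$ and $p=1-q$. Moreau's decomposition gives $\mathbb E\langle\Pi\theta,\theta\rangle=\mathbb E\|\Pi\theta\|^2=p$. Hence the residual $r(z)=\Pi z-pz$ satisfies

$$\mathbb E\langle r(\theta),\theta\rangle=0,\qquad\mathbb E\|r(\theta)\|^2=pq.$$

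Now write

$$y:=\sum_j\lambda_jy_j=pc\,Ux+\bar r,\qquad\bar r=\sum_j\lambda_jr(Uz_j).$$

By convexity, $\mathbb E\|\bar r\|^2\le pq$. Since $\mathbb E[Ux\mid Uz_j]=\langle x,z_j\rangle Uz_j$, we also have $\mathbb E\langle\bar r,Ux\rangle=0$.

Put $t=c/(q+pc^2)\le1/c$. Every $v\in\mathcal P$ has $\langle y,v\rangle\le3\xi$, so

$$0\le h_{\mathcal P}(Ux)\le\|Ux-ty\|+n^{-1/2}.$$

This proves (3.1), because

$$\mathbb E\|Ux-ty\|^2\le(1-tpc)^2+t^2pq=\frac{q}{q+pc^2}=\frac{\Delta_c(\mathcal C)}n.\qquad\square$$

### 3.2. Achievability

With finitely many tests, we can use the sampling argument of Newman [15].

**Theorem 3.1.** *Let $1/n\le c^2\le1-1/n$ and $t_\eta=2+\sqrt{2\ln(2/\eta)}$. There is a $b$-bit ensemble with*

$$b\le\frac n2\log_2\frac1{1-c^2}+O\Big(\log\frac n\eta\Big)$$

*such that, for every nonzero closed cone $\mathcal C$, with probability at least $1-\eta$,*

$$\sigma_{\mathcal C}(A)>\sqrt m-\sqrt{\Delta_c(\mathcal C)}-t_\eta.$$

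*Proof.* Call $G$ bad for $\mathcal C'\in\mathcal F$ if $\sigma_{\mathcal C'}(G)\le\sqrt m-\sqrt{\delta(\mathcal C')}+1-t_\eta$. By (1.3), a Gaussian matrix is bad with probability at most $\eta/2$.

Draw $N$ independent Gaussian matrices. By Hoeffding's inequality, more than $\eta N$ of them are bad for a given $\mathcal C'$ with probability at most $e^{-N\eta^2/2}$. Let $N$ be the least power of two exceeding $2\eta^{-2}\ln|\mathcal F|$. Then some list has at most $\eta N$ bad members for each $\mathcal C'\in\mathcal F$. Apply Proposition 3.1 and use $\sigma_{\mathcal C}\ge\sigma_{\mathcal C'}$. $\square$

### 3.3. The converse

To defeat a given list, we collect its kernel vectors nearest to one common direction.

**Theorem 3.2.** *Let $A$ be any $b$-bit ensemble. Put $c^2=1-2^{-2b/n}$ and $m'=m+2\sqrt{m/(1-\eta)}$, and assume $m'<n$. There are a closed cone $\mathcal C_1$ and a closed convex cone $\mathcal C_2$ with $\mathbb P(\sigma_{\mathcal C_i}(A)=0)>\eta$ such that*

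$$\sqrt{\delta(\mathcal C_1)}\le1+\sqrt{m'(c^2+1/n)},$$

$$\delta(\mathcal C_2)\le1+\frac{na}{1+a},\quad\text{where }a=\Big(c^2+\frac1n\Big)\frac{m'}{n-m'}.$$

*Proof.* Let $P_s$ project onto an $m$-dimensional subspace containing the row space of the $s$th matrix. The variable $n\|P_s\theta\|^2$ has mean $m$ and variance $2m(n-m)/(n+2)\le2m$. By Chebyshev's inequality, it exceeds $m'$ with probability at most $(1-\eta)/2$. So some unit $x$ satisfies $\|P_sx\|^2\le m'/n$ for more than an $\eta$ fraction of the indices. Keep only those indices.

After normalization, the kernel vector $(I-P_s)x$ has the form

$$v_s=x\cos\gamma_s+z_s\sin\gamma_s,$$

where $z_s\perp x$ is a unit vector, $0\le\gamma_s<\pi/2$ and $\sin^2\gamma_s\le m'/n$. Let $\mathcal C_1$ be the union of the rays through the $v_s$, and let $\mathcal C_2$ be its convex hull. Both have the stated failure probability.

Put $Z=(\max_s\langle g,z_s\rangle)_+$. Lemma 2.1 gives $\mathbb EZ^2\le nc^2+1$. The first bound follows from

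$$h_{\bar{\mathcal C}_1}(g)\le|\langle g,x\rangle|+\sqrt{m'/n}\,Z.$$

For the second, let $g_\perp$ be the component of $g$ orthogonal to $x$, and put $\tau=\sqrt{m'/(n-m')}$. Since $\tan\gamma_s\le\tau$, the vector $y=g_\perp-\tau Zx$ lies in the polar of $\mathcal C_2$. The statistical dimension of a convex cone is the mean squared distance from $g$ to its polar. As $Z$ is independent of $\langle g,x\rangle$, every $t\ge0$ gives

$$\delta(\mathcal C_2)\le\mathbb E\|g-ty\|^2\le1+n(1-t)^2+nat^2.$$

Take $t=1/(1+a)$. $\square$

### 3.4. Proof of Theorem 1.1

Put $\varphi(x)=x$ for arbitrary cones and $\varphi(x)=x/(n-x)$ for convex cones. Let $u=\varphi(D)/\varphi(m)$. In both cases the claimed main term is $\frac n2\log_2\frac1{1-u}$. Define

$$u_+=\frac{\varphi(D)}{\varphi((\sqrt m-t_\eta)^2)},\qquad u_-=\frac{\varphi((\sqrt D-1)^2)}{\varphi(m')}-\frac1n.$$

For cones in the relevant class, $\varphi(\Delta_c(\mathcal C))\le\varphi(\delta(\mathcal C))/c^2$. So Theorem 3.1 with $c^2=u_+$ supplies an ensemble satisfying Definition 1.1. Conversely, any such ensemble forces $\delta(\mathcal C_i)>D$ for the relevant cone in Theorem 3.2. This gives $1-2^{-2b/n}\ge u_-$.

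It remains to compare $u_\pm$ with $u$. Since $\limsup m/n<1$, we have $u\asymp D/m$, $u\le D/m$ and $u_\pm=u(1+O(D^{-1/2}))$. Therefore

$$\frac{|u_\pm-u|}{1-u}=u\cdot O\Big(\frac1{\sqrt D}+\frac{\sqrt D}{m-D}\Big)=o(u).$$

In particular $1/n\le u_+\le1-1/n$ eventually, as Theorem 3.1 requires. Since $u\le\ln\frac1{1-u}$, we also get $\ln\frac1{1-u_\pm}=(1+o(1))\ln\frac1{1-u}$. $\square$

## 4. AN OPTIMAL ENSEMBLE WITH A SHORT DESCRIPTION

The list in Theorem 3.1 is unstructured and may be exponentially long. We now remove this drawback when $m\to\infty$ and $m=o(n)$. In this regime the two thresholds in (1.2) agree to leading order.

We store one $L\times n$ matrix $\Phi$, with $L=\lceil n^2/m\rceil$, and the list of Lemma 2.3, with $d=O(\log n)$. The ensemble is

$$A=\Phi_I\,O,\qquad O=\operatorname{diag}(O_1,\dots,O_{n/d}).\tag{4.1}$$

Here $\Phi_I$ consists of a uniformly random set of $m$ rows, and the $O_j$ are independent uniform members of the list. If necessary, increase $n$ to a multiple of $d$ and discard the extra columns afterwards.

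**Theorem 4.1.** *Fix $R>0$, $0<c<c_R$ and $\varepsilon>0$. Suppose $m\to\infty$ and $m=o(n)$. The stored objects can be chosen so that, uniformly over nonzero closed cones $\mathcal C$,*

$$\mathbb P\Big(\sigma_{\mathcal C}(A)\ge(1-\varepsilon)\sqrt m-\frac{\omega(\bar{\mathcal C})}{c}\Big)\to1.$$

*They consist of $n^{O(1)}$ real numbers. An ensemble with this guarantee can be sampled from them with $(R+o(1))n$ fair bits and $n^{O(1)}$ arithmetic operations.*

We split the cone into a coarse part, handled by the rows, and a fine part, handled by the blocks. To keep the sharp constant, the widths of the two parts must add with almost no loss.

### 4.1. Splitting the width

Inequality (4.2) below underlies Talagrand's growth condition for Gaussian processes [16].

**Lemma 4.1.** *For $0<\varepsilon<1/2$, there is $K=K(\varepsilon)$ with the following property. Every $T\subset\mathcal S^{n-1}$ with $\omega(T)\le\sqrt m$ is covered by at most $K$ sets $T_0+W$, each satisfying*

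$$T_0\subset T,\quad\ln|T_0|\le Km,\quad W\subset\varepsilon\mathcal B,\quad\omega(T_0)+\omega(W)\le\omega(T)+O(\varepsilon\sqrt m).$$

*The implied constant is absolute.*

*Proof.* Put $W(v,r)=(T-v)\cap r\mathcal B$ and $w(v,r)=\omega(W(v,r))$. The support function of $W(v,r)$ is $r$-Lipschitz. For nonempty finite $S\subset T$, Gaussian concentration therefore gives

$$\omega\big(T\cap(S+r\mathcal B)\big)\ge\omega(S)+\min_{v\in S}w(v,r)-r\sqrt{2\ln|S|},\tag{4.2}$$

$$\omega\Big(\bigcup_{v\in S}W(v,r)\Big)\le\max_{v\in S}w(v,r)+r\sqrt{2\ln|S|}.\tag{4.3}$$

We also use Sudakov's inequality: a $\rho$-separated set $S$ has $\rho\sqrt{\ln|S|}=O(\omega(S))$.

For each $v\in T$, some integer $0\le j<\lceil1/\varepsilon\rceil$ satisfies $w(v,\varepsilon^{2j})-w(v,\varepsilon^{2j+2})\le\varepsilon\sqrt m$. Classify the points by such a $j$ and by the smaller width, rounded down to a multiple of $\varepsilon\sqrt m$. There are $O(\varepsilon^{-2})$ classes. For each class $T'$, there are $r=\varepsilon^{2j}$ and $w_0$ with

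$$w_0\le w(v,\varepsilon^2r)\le w(v,r)\le w_0+2\varepsilon\sqrt m\qquad(v\in T').$$

Put $\rho=\varepsilon r$. Let $T_0$ be a maximal $\rho$-separated subset of $T'$, and let $W=\bigcup_{v\in T_0}W(v,\rho)$. Then $T'\subset T_0+W$ and $\ln|T_0|=O(m/\rho^2)$. At radius $\varepsilon^2r$, the last term of (4.2) is thus $O(\varepsilon\sqrt m)$ for every $S\subset T_0$. Taking $S=T_0$ gives

$$\omega(T_0)+w_0\le\omega(T)+O(\varepsilon\sqrt m).\tag{4.4}$$

Next take $S=T_0\cap(v+\frac r2\mathcal B)$ with $v\in T'$, again at radius $\varepsilon^2r$. The left side of (4.2) is at most $w(v,r)$. Hence $\omega(S)=O(\varepsilon\sqrt m)$, and so $\ln|S|=O(\varepsilon^2m/\rho^2)$.

By Sudakov's inequality, $T'$ is covered by $\exp O(m/r^2)=\exp O(\varepsilon^2m/\rho^2)$ such balls. It follows that $\rho\sqrt{\ln|T_0|}=O(\varepsilon\sqrt m)$. Now (4.3) gives $\omega(W)\le w_0+O(\varepsilon\sqrt m)$. Combine this with (4.4). $\square$

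### 4.2. Choosing the stored matrix

Part (ii) of the next lemma uses Lindeberg replacement in a soft minimum, as in [5], but with whole rows.

**Lemma 4.2.** *Fix $K,\varepsilon,\kappa>0$, and suppose $d\ge2\kappa^{-2}\ln n$. Let $Q$ be the set of vectors whose $n/d$ blocks all have norm at most $(1+\kappa)\sqrt d$. With probability $1-o(1)$, a standard Gaussian $\Phi$ has both of the following properties.*

*(i) With probability $1-o(1)$ over $I$, every unit $u$ satisfies $\operatorname{dist}(\Phi_I^Tu,Q)\le2\sqrt m$.*

*(ii) Uniformly over $T_0\subset\mathcal S^{n-1}$ with $\ln|T_0|\le Km$, with probability $1-o(1)$ over $I$,*

$$\min_{v\in T_0}\|\Phi_Iv\|\ge(1-2\varepsilon)\sqrt m-\omega(T_0).$$

*Proof.* (i) Concentration in each block gives $\mathbb E\operatorname{dist}(g,Q)^2\le(2n/d)e^{-\kappa^2d/2}\le1$. For an $m\times n$ Gaussian matrix $G$,

$$\sup_{\|u\|=1}\operatorname{dist}(G^Tu,Q)=\sup_{\|u\|=1,\ \|z\|\le1}\big(u^TGz-h_Q(z)\big).$$

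On this index set, $\|uz^T-u'z'^T\|_F^2\le\|u-u'\|^2+\|z-z'\|^2$. The Sudakov–Fernique inequality for processes with equal means [17] therefore bounds the expected supremum by $\sqrt m+\mathbb E\operatorname{dist}(g,Q)\le\sqrt m+1$. The supremum is $1$-Lipschitz in $G$, so it exceeds $2\sqrt m$ with probability $o(1)$. Jointly over $\Phi$ and $I$, the matrix $\Phi_I$ is Gaussian. Markov's inequality now proves (i).

(ii) Put $s=(1-\varepsilon)\sqrt m-\omega(T_0)$. We may assume $s\ge\varepsilon\sqrt m$. For a constant $H$, let

$$\ell(t)=\min(t^2,H),\qquad\mathcal E(X)=\min_{v\in T_0}\sum_{i=1}^m\ell((Xv)_i).$$

If $\mathcal E(G)\le s^2$, then deleting some $\lfloor m/H\rfloor$ rows leaves a matrix $G'$ with $\min_{v\in T_0}\|G'v\|\le s$. For large $H=H(\varepsilon)$ and large $m$, (1.3) gives

$$\mathbb P(\mathcal E(G)\le s^2)\le(eH)^{m/H}e^{-\varepsilon^2m/8}\le e^{-\lambda m},\qquad\lambda=\varepsilon^2/10.$$

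Since $s^2\le m$, it follows that $\mathbb Ee^{-\lambda\mathcal E(G)}\le2e^{-\lambda s^2}$. Put $\beta=2K/\varepsilon^2$ and

$$\Psi(X)=\Big(\sum_{v\in T_0}e^{-\beta\sum_i\ell((Xv)_i)}\Big)^{\lambda/\beta}.$$

Then $e^{-\lambda\mathcal E}\le\Psi\le e^{\lambda\varepsilon^2m/2}e^{-\lambda\mathcal E}$. As a function of one row $a$, with the others fixed, $\Psi$ is a positive multiple of

$$F_\pi(a)=\Big(\int e^{-\beta\ell(\langle a,v\rangle)}\,d\pi(v)\Big)^{\lambda/\beta}\in[e^{-\lambda H},1]$$

for some probability measure $\pi$ on the sphere. The rows $\phi_i$ of $\Phi$ satisfy

$$\mathbb E\sup_\pi\Big|\frac1L\sum_{i=1}^LF_\pi(\phi_i)-\mathbb EF_\pi(g)\Big|=O\big(\sqrt{n/L}\big)=o(1).\tag{4.5}$$

To see this, symmetrize and apply the contraction principle [11] to the outer power, which is Lipschitz on $[e^{-\beta H},1]$. The resulting process is linear in $\pi$, so it suffices to consider point masses. A second contraction removes $e^{-\beta\ell}$. What remains is the expected norm of an average of $L$ Gaussian vectors, which is at most $\sqrt{n/L}$. Constant terms contribute $O(L^{-1/2})$.

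The supremum in (4.5) does not involve $T_0$, and it is $o(1)$ with probability $1-o(1)$. Fix such a $\Phi$. Given any fewer than $m$ sampled rows, the next row is within total variation $m/L=o(1)$ of a uniform row of $\Phi$. Replacing Gaussian rows by sampled rows, one at a time, thus multiplies $\mathbb E\Psi$ by at most $1+o(1)$ at each step. Hence $\mathbb E\Psi(\Phi_I)\le e^{o(m)}\mathbb E\Psi(G)$, and Markov's inequality gives

$$\mathbb P\big(\mathcal E(\Phi_I)\le s^2-\varepsilon^2m\big)\le2e^{-\lambda\varepsilon^2m/2+o(m)}.$$

To finish, use $\|\Phi_Iv\|^2\ge\mathcal E(\Phi_I)$ and $\sqrt{s^2-\varepsilon^2m}\ge s-\varepsilon\sqrt m$. $\square$

### 4.3. Proof of Theorem 4.1

Choose $\kappa>0$ with $c_1=(1+\kappa)c<c_R$, and take $d=\lceil3\kappa^{-2}\ln n\rceil$. Lemma 2.3 and the independence of the blocks give

$$cO^Tx\preceq g\quad\text{for every }x\in Q.\tag{4.6}$$

Let $T=\mathcal C\cap\mathcal S^{n-1}$. We may assume $\varepsilon<1/2$ and $\omega(T)\le\sqrt m$. Take $K$ from Lemma 4.1 and $\Phi$ from Lemma 4.2. It suffices to treat one of the at most $K$ sets $T_0+W$.

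Condition on $O$ and apply Lemma 4.2(ii) to $OT_0$. With probability $1-o(1)$,

$$\min_{v\in T_0}\|Av\|\ge(1-2\varepsilon)\sqrt m-\omega(T_0).\tag{4.7}$$

For the fine part, condition instead on an $I$ satisfying Lemma 4.2(i). For each $u$ in an $\varepsilon$-net of $\mathcal S^{m-1}$, choose $x_u\in Q$ within $2\sqrt m$ of $\Phi_I^Tu$. Then $h_W(A^Tu)\le h_W(O^Tx_u)+2\varepsilon\sqrt m$. The function $e^{th_W}$ is convex for $t\ge0$, so (4.6) gives

$$\mathbb E\exp\big(tc\,h_W(O^Tx_u)\big)\le\exp\big(t\omega(W)+t^2\varepsilon^2/2\big).$$

Apply Chernoff's inequality and a union bound over the net. With probability $1-o(1)$,

$$(1-\varepsilon)\sup_{w\in W}\|Aw\|\le\frac{\omega(W)+2\varepsilon\sqrt{m\ln(3/\varepsilon)}}{c}+2\varepsilon\sqrt m.\tag{4.8}$$

Combining (4.7), (4.8) and Lemma 4.1, and using $c<1$, we obtain

$$\inf_{v\in T_0+W}\|Av\|\ge\sqrt m-\frac{\omega(T)}c-O_c\big(\varepsilon\sqrt{m\ln(3/\varepsilon)}\big).$$

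Since $\omega(T)\le\omega(\bar{\mathcal C})$, starting with a sufficiently smaller $\varepsilon$ proves the stated bound.

The list has $2^{\lfloor Rd\rfloor}=n^{O(1)}$ members, and the blocks use at most $Rn$ bits. To choose $I$, draw $\lceil\log_2\binom Lm\rceil=O(m\log(n/m))=o(n)$ bits. Reduce the resulting integer modulo $\binom Lm$ and take the subset of that lexicographic rank. Each subset has at most twice its uniform probability, so the failure probability remains $o(1)$. $\square$

## 5. FURTHER EXTENSIONS

### 5.1. Lists of sign matrices

In the proportional regime, the optimum is already attained within the support of the Bernoulli ensemble.

**Corollary 5.1.** *Suppose $0<\lim D/n<\lim m/n<1$. Then Theorem 1.1 remains true if all listed matrices must have entries $\pm1$.*

*Proof.* The converse is unchanged. Let $B$ have independent symmetric sign entries. By [5, Theorem I(a)], for fixed $\varrho,\varepsilon>0$, we have $\mathbb P(\sigma_{\mathcal C'}(B)=0)\to0$ uniformly over closed cones with $\varrho n\le\delta(\mathcal C')\le m/(1+\varepsilon)$. The lower restriction can be dropped by enlarging the cone continuously.

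Fix $c^2\in(\lim u,1)$, with $u$ as in Section 3.4. For some $\varepsilon>0$ and all large $n$, the test cones needed in Proposition 3.1 satisfy $\delta(\mathcal C')\le m/(1+\varepsilon)$. Repeat the sampling argument of Theorem 3.1 with copies of $B$, calling a matrix bad when $\sigma_{\mathcal C'}=0$. Then let $c^2$ decrease to $\lim u$. $\square$

### 5.2. The two ends of the trade-off

Suppose $1\ll D\ll m\ll n$ and $nD/m\gg\log n$. Theorem 1.1 then gives, for both classes of cones,

$$m\,b\sim\frac{nD}{2\ln2}.$$

In this range, halving the randomness doubles the number of measurements.

At the other end, let $m-D\sim D^\gamma$ with $1/2<\gamma<1$. The cost for both classes is then $b\sim\frac{1-\gamma}2\,n\log_2D$.

## 6. CONCLUDING REMARKS

The optimal price of a discrete ensemble is governed by a similarity constant, provided that the letters are vectors and the randomness is counted per column. One constant, $c_R$, controls the converse, the approximation of cones and the block construction.

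Two questions remain open here. When $m$ is proportional to $n$, our optimal lists have no short description. When $m=o(n)$, the stored objects in (4.1) come from a one-time random draw, and we do not have a deterministic construction of them.
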